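# An Exact MSD Floor for Controlled Inter-Cluster Cooperation in Long-Filter Multitask Diffusion APA With White Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we ask how far the steady-state mean square deviation (MSD) of the multitask diffusion affine projection algorithm (APA) can be lowered by redesigning the variable that controls inter-cluster cooperation. We assume independent white Gaussian data blocks and a common step size, and normalize each node's MSD by its noise level. For a fixed network with doubly stochastic combiners, we prove that no causal control, even one that knows the tasks and the current noise, beats an explicit floor by more than $O(\sqrt{\eta+1/L})$. Here $\eta$ is the regularization strength and $L$ the filter length. The floor depends only on the eigenvalues of a Gram matrix of the tasks. We then construct a memoryless control that does not know the tasks and approaches the floor, uniformly over all tasks, for long filters and small step sizes. It needs a fully connected network, signed weights and known noise variances. For some task configurations, binary control variables suffice. The floor can exceed the MSD of combining without feedback by a factor approaching $25/16$.**

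***Index Terms*— Multitask network, affine projection algorithm, controlled cooperation, lower bound, Fisher information.**

## I. Introduction

Diffusion networks estimate parameter vectors by alternating local adaptation with combination among neighbors [1]. In a multitask network, different clusters estimate different vectors [2], [3]. Cooperation between clusters then reduces variance but creates bias. Gogineni and Chakraborty [4] addressed this by placing a binary control variable on each inter-cluster link of the diffusion APA. A link opens when the neighbor's estimate fits the local data better than the node's own. Their simulations show clear gains, which raises the question of how much more another control could achieve.

Earlier work studies particular designs. Combination weights are adapted to an approximation of the instantaneous MSD in [5], and inter-cluster weights are optimized for a proxy of the steady-state MSD in [6]. The closest result to ours is [7], which evaluates the bias and variance of a fixed Laplacian regularizer. Recently, [8] learned such a regularizer from non-cooperative iterates. These works give no lower bound over all controls. Statistical lower bounds for multitask learning [9], [10] do not give one either, since a controller with enough memory eventually learns static tasks exactly. Any floor must come from the form of the recursion.

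Our contributions, all for independent white Gaussian data blocks and a common step size, are the following.

1) We prove an MSD floor for every task configuration and topology. For small $\eta$, large $L$ and doubly stochastic combiners, it holds for all causal controls. The independence between control and data assumed in [4] is not needed.
2) For data-independent controls, we prove the floor with explicit constants and arbitrary time-varying combiners.
3) We construct a task-blind control with signed weights that approaches the floor on fully connected networks with known noise variances, for large $L$ and small step size. For two clusters, and for sufficiently separated orthogonal task deviations, binary controls tuned to the task distances also approach it.

Section II gives the model and the new control. Section III states the theorems, Section IV gives examples, and Section V concludes. Proofs are in the appendices.

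## II. Network Model and Proposed Control

### A. Multitask Diffusion APA With a General Control

There are $N\ge2$ nodes. Node $k$ has a deterministic task $w_k^\star\in\mathbb R^L$ and observes
$$d_k(n)=U_k^T(n)w_k^\star+\vartheta_k(n),$$
where $U_k(n)$ is $L\times P$. With $e_k(n)=d_k(n)-U_k^T(n)w_k(n)$, we consider the following recursion.

*Adaptation:*
$$\psi_k'(n+1)=w_k(n)+\mu U_k(n)\big(U_k^T(n)U_k(n)\big)^{-1}e_k(n).$$

*Combination (inter-cluster):*
$$\psi_k(n+1)=\psi'_k(n+1)+\mu\eta\sum_{l\ne k}\rho_{kl}(n)\big(w_l(n)-w_k(n)\big).$$

*Combination (intra-cluster):*
$$w_k(n+1)=\sum_l a_{lk}(n)\psi_l(n+1).\tag{1}$$

A *control* consists of real weights with $\sum_{l\neq k}|\rho_{kl}(n)|\le1$ and a left stochastic matrix $A(n)=[a_{lk}(n)]$. We impose no sparsity pattern, so the lower bounds cover all topologies and clusterings.

The algorithm of [4], with its APA regularization constant set to zero, is a special case. It has $\rho_{kl}(n)=\rho_{kl}\delta_{kl}(n)$ with $\delta_{kl}(n)\in\{0,1\}$, and a fixed symmetric, hence doubly stochastic, $A$.

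Let $\sigma_k^2>0$ be the noise variance at node $k$, and put
$$h=\frac{\mu P}{L},\qquad v_k=\frac{\mu\sigma_k^2L}{2(L-P-1)},\qquad \kappa=\frac{\max_k\sigma_k^2}{\min_k\sigma_k^2}.$$
The normalized network MSD is
$$\xi(n)=\frac1N\sum_k\frac{E\|w_k^\star-w_k(n)\|^2}{v_k}.$$
For equal noise variances, this is a multiple of the usual network MSD. A general control need not reach a steady state, so we write $\underline\xi$ and $\overline\xi$ for the lower and upper limits of $m^{-1}\sum_{n<m}\xi(n)$.

### B. The Floor and a Task-Blind Control

Let $\bar w$ be the average of the tasks with weights proportional to $1/v_k$, and define the Gram matrix
$$T_{kl}=\frac{(w_k^\star-\bar w)^T(w_l^\star-\bar w)}{\sqrt{v_kv_l}}.$$
Let $V=\mathrm{diag}\{v_k\}$, and let $u$ be the unit vector along $V^{-1/2}\mathbf 1$. Then $Tu=0$. With $s_1,\dots,s_{N-1}$ the eigenvalues of $T$ on $u^\perp$, the floor is
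$$\boxed{\ \xi^\star=\frac1N\Big(1+\sum_{i=1}^{N-1}\varphi(s_i)\Big),\qquad
\varphi(s)=\begin{cases}s,&0\le s\le\frac12,\\[2pt] 1-\dfrac1{4s},&s\ge\frac12.\end{cases}\ }\tag{2}$$

Note that
$$\varphi(s)=\min_{y\ge0}\{s(1-y)^2+y\}.\tag{3}$$
The expression in braces is the small-step bias plus variance of one mode under a fixed symmetric regularizer, as in [7]. We will show that asymmetry, time variation and knowledge of the data do not improve on its minimum.

To define the proposed control, let $W(n)$ be the $N\times L$ matrix with rows $w_k^T(n)/\sqrt{v_k}$. Let the columns of $O$ be an orthonormal basis of $u^\perp$. For a parameter $0<a\le1$, put
$$\Gamma(n)=O^TW(n)W^T(n)O,\qquad C(n)=c\big(\Gamma(n)+aI\big),\qquad c(\gamma)=\frac1{\gamma-1+\sqrt{1+\gamma^2}},$$
where $c$ acts on eigenvalues. The control is
$$A(n)=I,\qquad \eta=\frac{P\sqrt{N\kappa}}{aL},\qquad \mu\eta\,\rho_{kl}(n)=-h\sqrt{v_k/v_l}\,[OC(n)O^T]_{kl}.\tag{4}$$
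Since $0<c(\gamma)\le1/\gamma$, it satisfies $\sum_{l\ne k}|\rho_{kl}(n)|\le1$. It uses only the current estimates and the noise variances. It resembles the matrix shrinkage of Efron and Morris [11], but acts inside the adaptation loop and uses a different shrinkage function.

## III. Performance Analysis

### A. Network Global Model

*Assumption 1:* The entries of $U_k(n)$ are i.i.d. standard Gaussian, and $\vartheta_k(n)\sim\mathcal N(0,\sigma_k^2I_P)$. All these matrices and vectors are mutually independent over $k$ and $n$. The initial estimates are deterministic, $0<\mu\le1$, $\eta\ge0$, and $L\ge2N+P+4$.

*Assumption 2 (causality):* There is a filtration $(\mathcal F_n)$ such that the data of time $n$ are independent of $\mathcal F_n$, while the data and the control of time $n$ are $\mathcal F_{n+1}$-measurable.

Assumption 1 describes APA run on fresh blocks, for which the customary independence between weights and regressors holds exactly. Assumption 2 lets the control use the true tasks and all past and current data and noise.

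We write $E_n=E[\,\cdot\mid\mathcal F_n]$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product, and $\|\cdot\|_2$ the spectral norm. The letter $K$ denotes constants that depend only on $N,P,\kappa$ and may change from line to line. We often drop the index $n$ and mark time $n+1$ by a superscript $+$.

Let $\Theta$ have rows $w_k^{\star T}/\sqrt{v_k}$. Let $\widetilde W=\Theta-W$ have rows $z_k^T$, and put $x=\|\widetilde W\|^2$, so that $N\xi(n)=Ex(n)$. Let $Q(n)$ have off-diagonal entries $-\rho_{kl}(n)$ and zero row sums. Then (1) becomes
$$W^+=\bar A\Psi,\qquad \Psi=BW+h\Theta+\Xi,\tag{5}$$
where
$$\bar A=V^{-1/2}A^TV^{1/2},\qquad B=(1-h)I-\mu\eta V^{-1/2}QV^{1/2}.$$
We have $\|V^{-1/2}QV^{1/2}\|_2\le2\sqrt{N\kappa}$. The rows $\zeta_k^T$ of $\Xi$ are given by
$$\zeta_k=\mu v_k^{-1/2}U_k(U_k^TU_k)^{-1}e_k-hz_k.$$

*Lemma 1:* Given $\mathcal F_n$, the $\zeta_k$ are independent with zero mean, and:

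(a) $E_n\|\zeta_k\|^2=2h+h(\mu-h)\|z_k\|^2$.

(b) $\frac{2h}{L}I\preceq E_n\zeta_k\zeta_k^T\preceq\frac{Kh(1+x)}{L}I$, and $E_n\|\Xi\|^4\le Kh^2(1+x)^2$.

(c) Let $\Pi'$ project onto the orthogonal complement of the rows of $\Theta$ and $W$. There is a diagonal $D\succeq0$ such that
$$\Xi\Pi'\Xi^T\succeq D,\qquad E_nD\succeq2h(1-K/\sqrt L)I,\qquad E_n\|D\|^4\le Kh^4.$$

By (a), non-cooperative APA has $\xi(n)\to2/(2-\mu)$, which is close to $1$ for small $\mu$.

Next, take a singular value decomposition $\Theta=\sum_{i=1}^N\sqrt{t_i}\,a_ib_i^T$ and define
$$F=\sum_i\min\{2\sqrt{t_i},1/\sqrt{t_i}\}\,a_ib_i^T,\qquad G=\Theta F^T,\qquad \Phi=\sum_i\varphi(t_i).$$
Then $\|F\|^2\le2N$, $0\preceq G\preceq I$ and $\Phi\le N$.

*Lemma 2:*

(a) Every $N\times L$ matrix $X$ satisfies $\|\Theta-X\|^2\ge\Phi-\mathrm{Tr}(XF^T)$.

(b) For $N\times N$ matrices $H$ and $S\succ0$, put
$$Y=S^{-1}H,\qquad J=H^TS^{-1}H,\qquad j=\mathrm{Tr}\,J,\qquad q=\mathrm{Tr}(JY^TY).\tag{6}$$
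Then $2\,\mathrm{Tr}\,H\le\mathrm{Tr}\,S+j$, $\ j^2\le q\,\mathrm{Tr}\,S$, and $Y^TG+GY\preceq I+Y^TY$.

(c) The errors in (1) are unchanged when all tasks and estimates are translated by a common vector. The supremum of $\Phi$ over such translations is at least $N\xi^\star$.

*Proof:* Both lemmas are proved in Appendix A. □

### B. Lower Bounds

*Theorem 1:* Let Assumptions 1 and 2 hold, and let every $A(n)$ be doubly stochastic. Then, for all tasks and all controls,
$$\underline\xi\ \ge\ \xi^\star-K\sqrt{\eta+1/L}.\tag{7}$$

*Proof:* See Appendix B. □

The constant does not depend on $\mu$, the tasks or the control, and no relation between $\eta$ and $L$ is required.

The proof tracks a matrix $J$ of the form (6), in which $H$ measures the part of $W$ along the tasks and $S$ the part orthogonal to them. Combination multiplies both parts by the same matrix, so it essentially cannot increase $J$. This is an algebraic form of the data processing inequality for Fisher information [12]. We show that adaptation increases $\|J\|^2/4$ by at most about $h(x-\Phi)$ on average. Time spent below the floor therefore depletes a non-negative quantity.

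*Theorem 2:* Let Assumption 1 hold, and let the control sequence be independent of all data. Then, for arbitrary left stochastic $A(n)$,
$$\underline\xi\ \ge\ \frac{\xi^\star-h}{(1+2\mu\eta\sqrt{N\kappa})^2}.\tag{8}$$

*Proof:* See Appendix C. □

With $\eta=0$, this gives $\underline\xi\ge\xi^\star-\mu P/L$ for every data-independent adapt-then-combine schedule. It covers the combination steps of [6] and [7] with arbitrary time variation.

### C. Attaining the Floor

*Theorem 3:* Let Assumption 1 hold on a fully connected network. For each $0<a\le1$ there is a constant $K_a$, depending only on $a,N,P,\kappa$, such that for $L\ge K_a$ and all tasks, the control (4) satisfies
$$\overline\xi\ \le\ \xi^\star+\sqrt{2a}+K_a\sqrt{\mu+L^{-1/3}}.\tag{9}$$

*Proof:* See Appendix D. □

The control (4) has $A=I$ and $\eta=O(1/L)$, so Theorem 1 applies to it. Let $L\to\infty$ and $\mu\to0$, and then $a\to0$. The bounds (7) and (9) meet, uniformly over the tasks. Hence $\xi^\star$ cannot be raised for any task configuration.

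The weights (4) can be negative. In the following cases, the binary architecture of [4] is enough.

*Theorem 4:* Let Assumption 1 hold on a fully connected network with at least two clusters $\mathcal C_p$, of sizes $n_p$. Suppose that $v_k=v_{(p)}$ on $\mathcal C_p$ and that $A$ averages uniformly within each cluster. Let the cluster tasks be $w_0+b_p$ with mutually orthogonal $b_p$, and put $\tau_p=n_p\|b_p\|^2/v_{(p)}$. Consider two cases:

(i) All $\tau_p>1/2$. Set $\lambda_k=1/(2\tau_p-1)$ for $k\in\mathcal C_p$, and $a=0$.

(ii) All $\tau_p$ are equal and at most $1/2$. Set $\lambda_k=1/a$ for any $a>0$.

Take $\eta=NP\lambda_{\max}/L$. For $k\in\mathcal C_p$ and $l\notin\mathcal C_p$, take $\rho_{kl}(n)=\delta_{kl}(n)/(N-n_p)$, and set the other weights to zero. Let the $\delta_{kl}(n)$ be Bernoulli variables, independent of each other and of the data, with means
$$\frac{N-n_p}{N}\cdot\frac{\lambda_k}{\lambda_{\max}}\cdot\frac{\lambda_l/v_l}{\sum_i\lambda_i/v_i}.$$
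Then $\overline\xi\le\xi^\star+a+K'\mu$ for $\mu\le1/K'$, where $K'$ depends only on $N,P,\kappa,a$ and the $\tau_p$.

*Proof:* See Appendix E. □

Any two tasks can be written as $w_0+b_1$ and $w_0+b_2$ with $b_1\perp b_2$ and $\tau_1=\tau_2$. For two clusters, Theorem 4 therefore covers all tasks.

## IV. Illustrative Examples

### A. Two Nodes

Let $v_1=v_2=v$ and $\Delta=\|w_1^\star-w_2^\star\|$. Then $s_1=\Delta^2/(2v)$, and
$$\xi^\star=\frac12+\frac{\Delta^2}{4v}\quad(\Delta^2\le v),\qquad \xi^\star=1-\frac{v}{4\Delta^2}\quad(\Delta^2\ge v).$$
In the limit considered above, the best possible gain over non-cooperation is $3$ dB at $\Delta=0$, $1.25$ dB at $\Delta^2=v$, and $0.28$ dB at $\Delta^2=4v$.

### B. The Cost of Feedback

Suppose that the nodes adapt without cooperation and report $(uu^T+T(T+I)^{-1})W$, which is never fed back. This is a Wiener combination, decoupled from adaptation in the spirit of [13]. Mode $i$ has squared bias $s_i/(1+s_i)^2$ and, as $\mu\to0$, variance $s_i^2/(1+s_i)^2$. It thus contributes $s_i/(1+s_i)$ in place of $\varphi(s_i)$. Direct calculation gives
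$$1\le\frac{\varphi(s)}{s/(1+s)}\le\frac{25}{16},$$
with equality on the right at $s=2/3$.

For equidistant tasks with all $s_i=2/3$, the ratio of the floor to this MSD tends to $25/16$, or $1.94$ dB, as $N$ grows. For a mode with large $s$, control inside the loop gains $1/(4s)$. This is asymptotically a quarter of the gain $1/(1+s)$ obtained outside the loop.

### C. A Strong Informed Combiner

Theorem 1 restricts the strength of the control, and Theorem 2 restricts its information. These restrictions cannot both be dropped.

*Proposition 1:* Under Assumption 1, let two nodes have equal tasks, noise variances and initial estimates, and let $\eta=0$. Suppose that both adopt, at each step, whichever $\psi_k'$ is closer to the task. Then $\overline\xi\le K\mu^{1/3}$ for $L\ge K$, although $\xi^\star=1/2$.

*Proof:* See Appendix F. □

## V. Conclusion

For independent white Gaussian blocks, long filters, small regularization strength and doubly stochastic combiners, no redesign of the control variable takes multitask diffusion APA appreciably below (2). On a fully connected network with signed weights and known noise variances, a memoryless rule approaches this value for small step sizes. We have not optimized the constants in (7) and (9). Colored inputs, overlapping data blocks, and the exact optimum on sparse graphs or with non-negative weights for general tasks remain open.

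## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Let $Z=U_k(U_k^TU_k)^{-1}U_k^T$, which is a uniformly random projector of rank $P$. Then
$$\zeta_k=\mu\big(Z-\tfrac PLI\big)z_k+\nu_k,\qquad \nu_k=\mu v_k^{-1/2}U_k(U_k^TU_k)^{-1}\vartheta_k.$$
The two terms have zero mean and are uncorrelated. The first has second moment $h(\mu-h)\|z_k\|^2$.

The vector $\nu_k$ is isotropic. For a fixed unit vector $b$, the variable $1/(b^T(U_k^TU_k)^{-1}b)$ has law $\chi^2_{L-P+1}$ [14, Sec. 3.2]. Hence $\|\nu_k\|^2$ is distributed as
$$\frac{2h(L-P-1)}{P}\cdot\frac{\chi_P^2}{\chi^2_{L-P+1}},$$
with independent numerator and denominator. Its mean is $2h$ and its second moment is at most $Kh^2$.

For unit vectors $b,b'$, the Cauchy–Schwarz inequality gives
$$E(b^TZb')^2\le E\|Zb\|^4=\frac{P(P+2)}{L(L+2)}.$$
These facts prove (a) and (b).

For (c), put $\mathcal U=[U_1,\dots,U_N]$ and
$$\lambda=\min\big\{1,\ L\,\lambda_{\min}(\mathcal U^T\Pi'\mathcal U)/\lambda_{\max}(\mathcal U^T\mathcal U)^2\big\}.$$
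Since $\Pi'z_k=0$, every $b\in\mathbb R^N$ satisfies
$$\Big\|\Pi'\sum_kb_k\zeta_k\Big\|^2\ge\frac\lambda L\sum_kb_k^2\,\frac{\mu^2\|e_k\|^2}{v_k}.$$
The variable $\chi_k=\|e_k\|^2/\big(P(\sigma_k^2+v_k\|z_k\|^2)\big)$ has conditional law $\chi_P^2/P$. We may therefore take
$$D=2h\Big(1-\frac{P+1}L\Big)\lambda\,\mathrm{diag}\{\chi_k\},$$
and the fourth moment bound follows.

Let $t$ be the larger of the distances from $\mathcal U^T\Pi'\mathcal U/L$ and $\mathcal U^T\mathcal U/L$ to $I$. Since $\Pi'$ is $\mathcal F_n$-measurable with rank at least $L-2N$, we have $E_nt^2\le K/L$. Also $1-\lambda\le3t$. By Cauchy–Schwarz, $E_n[\lambda\chi_k]\ge1-K/\sqrt L$. This proves (c). □

*Lemma 2.* For (a), use $\|\Theta-X\|^2\ge\langle\Theta-X,F\rangle-\|F\|^2/4$ and $\langle\Theta,F\rangle-\|F\|^2/4=\Phi$.

In (b), the first inequality is $\mathrm{Tr}[(Y-I)^TS(Y-I)]\ge0$. The second is Cauchy–Schwarz for $S^{1/2}$ and $S^{1/2}YY^T$. The third follows from $(Y-G)^T(Y-G)\succeq0$ and $G^2\preceq I$.

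In (c), invariance holds because $\sum_la_{lk}=1$. Subtract $\bar w$, and add a multiple of a unit vector orthogonal to all $w_k^\star-\bar w$. Then $\Theta\Theta^T=T+t^2uu^T$ with $t$ arbitrary, and $\Phi\to N\xi^\star$ as $t\to\infty$. □

## Appendix B: Proof of Theorem 1

Put $\omega=\sqrt{\eta+1/L}$. By Lemma 2(c), it suffices to prove $N\underline\xi\ge\Phi-K\omega$ for every $\Theta$. Since $\Phi\le N$, we may assume that $\omega$ is below a small constant depending only on $N,P,\kappa$. With $\varepsilon=1/(L\omega)$, we have
$$\varepsilon\le\omega,\qquad \frac1{L\varepsilon}=\omega,\qquad \frac h\varepsilon\le P\omega,\qquad \|B-I\|\le\frac{Kh\omega}{\varepsilon}.\tag{10}$$

Let $R=(\min_kv_k)V^{-1}$, so that $\kappa^{-1}I\preceq R\preceq I$. Double stochasticity gives $\|A\|_2\le1$, and hence $\bar AR\bar A^T\preceq R$.

Let $\Pi$ project onto the orthogonal complement of the rows of $\Theta$. Put
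$$H=WF^T,\qquad S=W\Pi W^T+\varepsilon R,$$
and define $Y,J,j,q$ by (6). Since $x=\|\Theta-W(I-\Pi)\|^2+\|W\Pi\|^2$, Lemma 2 gives
$$\tfrac12(\mathrm{Tr}\,S-j)\le x-\Phi+\varepsilon N,\qquad \mathrm{Tr}\,S\le x+\varepsilon N.\tag{11}$$

**Step 1: A pathwise bound that does not involve the control.** Put $M=\Pi W^TY$ and $\Omega=F^T-M$. Then
$$M^TM=J-\varepsilon Y^TRY,\quad \Theta\Omega=G,\quad W\Omega=\varepsilon RY,\quad \|\Omega\|^2\le2N+j.\tag{12}$$
Thus $\Psi\Omega=\varepsilon BRY+\mathcal E$, where $\mathcal E=hG+\Xi\Omega$.

The projector $\Pi_1=\Pi-\Pi'$ satisfies $\Pi_1M=M$, and $\Psi\Pi'=\Xi\Pi'$. With $D$ from Lemma 1(c), set
$$\mathcal M=\bar A\,[\,\Psi\Pi_1,\ (\varepsilon R+D)^{1/2}\,],\qquad \mathcal K=\mathrm{col}\{M,\ (\varepsilon R+D)^{-1/2}\Psi\Omega\}.$$
Then $H^+=\mathcal M\mathcal K$ and $S^+\succeq\mathcal M\mathcal M^T$. The latter implies $\mathcal M^T(S^+)^{-1}\mathcal M\preceq I$, so
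$$J^+\preceq\mathcal K^T\mathcal K=J-\varepsilon Y^TRY+(\varepsilon BRY+\mathcal E)^T(\varepsilon R+D)^{-1}(\varepsilon BRY+\mathcal E).\tag{13}$$

Put $\tau=1+\|D\|/h$, $B_1=R^{-1}BR$ and $\Lambda=(I+(\varepsilon R)^{-1}D)^{-1}$. The matrices $R,D,\Lambda$ are diagonal, with $0\preceq\Lambda\preceq I$ and $\|I-\Lambda\|\le K\tau h/\varepsilon$. The last term of (13) equals
$$Y^TB_1^T(\varepsilon R\Lambda)B_1Y+Y^TB_1^T\Lambda\mathcal E+\mathcal E^T\Lambda B_1Y+\mathcal E^T(\varepsilon R)^{-1}\Lambda\mathcal E.$$
From $\varepsilon R\Lambda=\varepsilon R-D+D(I-\Lambda)$ and (10),
$$B_1^T(\varepsilon R\Lambda)B_1\preceq\varepsilon R-D+K\tau^2h\omega I.$$
Next, $\Delta_0=\Lambda B_1-I$ has norm at most $K\tau h/\varepsilon$. Therefore
$$Y^T\Delta_0^T\mathcal E+\mathcal E^T\Delta_0Y\preceq\varepsilon\|\Delta_0\|^2Y^TY+\mathcal E^T\mathcal E/\varepsilon\preceq K\tau^2h\omega Y^TY+\mathcal E^T\mathcal E/\varepsilon.$$
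Using also $Y^TG+GY\preceq I+Y^TY$, we obtain
$$0\preceq J^+\preceq J+\Delta_1+\Delta_2,\tag{14}$$
where
$$\Delta_1=hI+Y^T\big((1+K\tau^2\omega)hI-D\big)Y+Y^T\Xi\Omega+\Omega^T\Xi^TY,\qquad \Delta_2=K\mathcal E^T\mathcal E/\varepsilon.$$
Neither matrix involves the control of time $n$. The dependence of the control on the data therefore plays no further role.

**Step 2: Conditional moments.** By (12), $J\succeq(\varepsilon/\kappa)Y^TY$. Hence $\|Y\|^2\le\kappa j/\varepsilon$ and $\|Y^TY\|^2\le\kappa q/\varepsilon$. Lemma 1(b) gives $E_n\|\Xi\Omega\|^2\le Kh(1+x)(1+j)/L$. Together with Lemma 1(c) and (10), these yield
$$\begin{aligned}
E_n\langle J,\Delta_1\rangle&\le h\big(j-(1-K\omega)q\big),\\
E_n\|\Delta_1\|^2&\le Kh\omega\big(q+(1+j)^2(1+x)\big),\\
E_n\|\Delta_2\|&\le Kh\omega(1+j)(1+x).
\end{aligned}\tag{15}$$

**Step 3: A potential of logarithmic growth.** Put $r_0=8N$ and
$$g(r)=\begin{cases}r^2/4,&r\le r_0,\\ \frac{r_0^2}{4}\big(1+2\log(r/r_0)\big),&r\ge r_0.\end{cases}$$
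This function is increasing, and $g'(r)\le r_0^2/(2r)$. As a function of $r^2$ it is concave, with derivative $\theta/4$, where $\theta=\min\{1,r_0^2/r^2\}$.

Take $r=\|J\|$. Since $r\le j\le\sqrt N\,r$, we have $\theta(1+j)^2\le K$. Put $r_1=\|J+\Delta_1\|$, $t=\|\Delta_2\|$ and $t_0=\min\{t,r_0+r\}$. By (14), $\|J^+\|\le r_1+t$. The derivative bound and concavity give, respectively,
$$g(r_1+t)-g(r_1+t_0)\le\frac{r_0^2\,t}{2(r_0+r)},$$
$$g(r_1+t_0)-g(r)\le\frac\theta4\big((r_1+t_0)^2-r^2\big)\le\frac\theta2\big(\langle J,\Delta_1\rangle+\|\Delta_1\|^2\big)+\theta(r_0+r)t.$$
Both terms containing $t$ are at most $Kt/(1+j)$. Hence (15) implies, for some $\alpha=K\omega\le1/2$,
$$E_ng(\|J^+\|)-g(\|J\|)\le h\Big[\frac\theta2\big(j-(1-\alpha)q\big)+\alpha(1+x)\Big].\tag{16}$$

**Step 4: Comparison with the floor.** We claim that
$$\frac\theta2\big(j-(1-\alpha)q\big)\le x-\Phi+K\omega(1+x).\tag{17}$$
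From $q\ge j^2/\mathrm{Tr}\,S$ we get $(1-\alpha)q\ge2j-\mathrm{Tr}\,S/(1-\alpha)$. So, by (11),
$$\tfrac12\big(j-(1-\alpha)q\big)\le\tfrac12(\mathrm{Tr}\,S-j)+\alpha\,\mathrm{Tr}\,S\le x-\Phi+K\omega(1+x).$$
This proves (17) if $\theta=1$. It also proves it if $x\ge\Phi$, since the right side is then non-negative.

In the remaining case, $j\ge r>8N$ and $\mathrm{Tr}\,S\le2N$. Then
$$j-(1-\alpha)q\le j-\frac{j^2}{4N}\le-\frac{j^2}{8N}.$$
Since $\theta\ge r_0^2/j^2$, the left side of (17) is at most $-4N\le x-\Phi$. The claim follows.

Insert (17) into (16), take expectations and sum over $n$. As $g\ge0$, we get $(1+K\omega)N\underline\xi\ge\Phi-K\omega$. Since $\Phi\le N$, this proves the theorem. □

## Appendix C: Proof of Theorem 2

Condition on the control sequence, and put $\beta=1+2\mu\eta\sqrt{N\kappa}$, so that $\|B_n\|_2\le\beta$. Let
$$X_n=EW(n),\qquad \Sigma_n=E(W(n)-X_n)(W(n)-X_n)^T,\qquad H_n=X_nF^T.$$
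By Lemma 2(a),
$$Ex(n)\ge\Phi-\mathrm{Tr}\,H_n+\mathrm{Tr}\,\Sigma_n.\tag{18}$$

Define $Y_n,J_n,j_n,q_n$ by (6) from
$$H_n'=B_nH_n+hG,\qquad S_n=B_n\Sigma_nB_n^T+2hI.$$
By (5) and Lemma 1(a), $H_{n+1}=\bar A_nH_n'$ and $\Sigma_{n+1}\succeq\bar A_nS_n\bar A_n^T$. Completing the square gives, for every $N\times N$ matrix $Y$,
$$Y^TH_{n+1}+H_{n+1}^TY-Y^T\Sigma_{n+1}Y\preceq J_n.\tag{19}$$

Apply (19) at index $n-1$ with $Y=B_n^TY_n$. Then
$$\begin{aligned}J_n&=Y_n^TH_n'+H_n'^TY_n-Y_n^TS_nY_n\\&\preceq J_{n-1}+h(Y_n^TG+GY_n-2Y_n^TY_n)\preceq J_{n-1}+h(I-Y_n^TY_n).\end{aligned}$$
Lemma 2(b) gives $q_n\ge2j_n-\mathrm{Tr}\,S_n$, so
$$\|J_n\|^2-\|J_{n-1}\|^2\le2\langle J_n,J_n-J_{n-1}\rangle\le2h(j_n-q_n)\le2h(\mathrm{Tr}\,S_n-j_n).$$
Summing, we obtain
$$\sum_{n<m}j_n\le\beta^2\sum_{n<m}\mathrm{Tr}\,\Sigma_n+2hNm+O(1),$$
where $O(1)$ is bounded uniformly in $m$ and the control.

Taking $Y=I$ in (19) gives $2\,\mathrm{Tr}\,H_{n+1}\le\mathrm{Tr}\,\Sigma_{n+1}+j_n$. With (18), it follows that
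$$\sum_{n=1}^mEx(n)\ge m(\Phi-hN)-\frac{\beta^2-1}2\sum_{n=1}^m\mathrm{Tr}\,\Sigma_n-O(1).$$
Now use $\mathrm{Tr}\,\Sigma_n\le Ex(n)$ and $(1+\beta^2)/2\le\beta^2$. Averaging over the control and applying Lemma 2(c) proves (8). □

## Appendix D: Proof of Theorem 3

In this appendix, $K$ may also depend on $a$.

**Step 1: Moments.** Put $W_0=O^TW$, and define $\Theta_0,\widetilde W_0,\Xi_0$ likewise. The error obeys
$$\widetilde W^+=(1-h)\widetilde W+hOCW_0-\Xi.$$
If $\gamma_i$ are the eigenvalues of $\Gamma$, then $\|CW_0\|^2\le\sum_i\gamma_i/(\gamma_i+a)^2\le N/a$, whatever the tasks. For $L\ge K$, Lemma 1 therefore gives
$$E_n[x^+-x]\le-\tfrac h2x+Kh,\qquad E_n(x^+-x)^2\le\tfrac{Kh}{L}(1+x)^2.$$
Consequently,
$$E_n(x^+)^2\le(1-h/2)x^2+Kh,\qquad \limsup_nEx(n)^2\le K.\tag{20}$$
The control does not act on $u^T\widetilde W$. By Lemma 1(a),
$$\limsup_nE\|u^T\widetilde W\|^2\le\frac{2+K\mu}{2-h}\le1+K\mu.\tag{21}$$

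**Step 2: A Lyapunov function.** Let $\Pi$ project onto the orthogonal complement of the rows of $\Theta_0$. Put
$$X=W_0(I-\Pi),\quad S=W_0\Pi W_0^T,\quad M=I+C,\quad \varepsilon=L^{-1/3},\quad S_\varepsilon=S+\varepsilon I.$$
Then $\Gamma=XX^T+S$ and $\mathrm{Tr}\,S\le\|\widetilde W_0\|^2\le x$. With $\hat c(\gamma)=\int_0^\gamma c(t+a)\,dt$, define
$$\mathcal L=\|\widetilde W_0\|^2+\mathrm{Tr}\,\hat c(\Gamma)-\log\det S_\varepsilon.$$
This function is bounded below. It is modeled on the free energy of a diffusion process [15].

The increment of $W_0$ is $\Delta=h\mathcal D+\Xi_0$, where
$$\mathcal D=\Theta_0-MW_0=\widetilde W_0-CW_0,\qquad \|\mathcal D\|^2\le K(1+x).$$
Since $\hat c$ is concave, so is $\Gamma\mapsto\mathrm{Tr}\,\hat c(\Gamma)$, and its gradient is $C$. The first two terms of $\mathcal L$ thus increase by at most $-2\langle\mathcal D,\Delta\rangle+\mathrm{Tr}(M\Delta\Delta^T)$. The conditional mean of this quantity is at most
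$$-2h\big(\|\Theta_0-MX\|^2+\mathrm{Tr}(MSM)\big)+2h\,\mathrm{Tr}\,M+Kh\mu(1+x).\tag{22}$$

Lemma 1(b) gives
$$E_n[S^+-S]\succeq-h(MS+SM)+2h(1-N/L)I,\qquad E_n\|S^+-S\|^2\le\tfrac{Kh}L(1+x)^2.$$
On the segment from $S_\varepsilon$ to $S_\varepsilon^+$, the Hessian of $-\log\det$ is at most $\varepsilon^{-2}$. Also $\mathrm{Tr}(MSS_\varepsilon^{-1})\le\mathrm{Tr}\,M$ and $1/(L\varepsilon^2)=\varepsilon$. The conditional mean increase of the last term of $\mathcal L$ is therefore at most
$$2h\,\mathrm{Tr}\,M-2h\,\mathrm{Tr}\,S_\varepsilon^{-1}+Kh\varepsilon(1+x)^2.\tag{23}$$

Put $R_1=\Theta_0-MX$ and $R_2=S_\varepsilon^{1/2}M-S_\varepsilon^{-1/2}$. Adding (22) and (23) gives
$$E_n\mathcal L^+-\mathcal L\le-2h\big(\|R_1\|^2+\|R_2\|^2\big)+Kh(\mu+\varepsilon)(1+x)^2.$$
By (20), the upper time average of $E(\|R_1\|^2+\|R_2\|^2)$ is at most $K(\mu+\varepsilon)$.

Put $\varrho=\|R_1\|+\|R_1\|^2+\|S-M^{-1}\|$. Since $S-M^{-1}=S_\varepsilon^{1/2}R_2M^{-1}-\varepsilon I$, Cauchy–Schwarz gives
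$$\limsup_m\frac1m\sum_{n<m}E\varrho(n)\le K\sqrt{\mu+\varepsilon}.\tag{24}$$

**Step 3: The MSD.** We have $\Theta_0-X=CX+R_1$ and $\|CX\|\le K$. Hence
$$\|\widetilde W_0\|^2\le\mathrm{Tr}\big[C^2(\Gamma-M^{-1})+M^{-1}\big]+K\varrho=\sum_i\big(t_i(1-y_i)^2+y_i\big)+K\varrho,\tag{25}$$
where $y_i=1/(1+c(\gamma_i+a))$ and $t_i=(\gamma_i-y_i)/y_i^2$.

The definition of $c$ is equivalent to $\gamma_i+a=y_i+y_i^2/(2(1-y_i))$. Therefore
$$t_i=\frac1{2(1-y_i)}-\frac a{y_i^2}.$$
If $t_i<0$, then $y_i<\sqrt{2a}$, and the $i$th summand in (25) is at most $\sqrt{2a}$.

If $t_i\ge0$, the convex function $y\mapsto t_i(1-y)^2+y$ has derivative
$$1-2t_i(1-y_i)=2a(1-y_i)/y_i^2\in\big[0,\min\{1,2a/y_i^2\}\big]$$
at $y_i$. By (3), the summand exceeds $\varphi(t_i)$ by at most $\min\{y_i,2a/y_i\}\le\sqrt{2a}$. In both cases, it is at most $\varphi(\max\{t_i,0\})+\sqrt{2a}$.

Finally, the $t_i$ are the eigenvalues of
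$$M\Gamma M-M=(\Theta_0-R_1)(\Theta_0-R_1)^T+M(S-M^{-1})M,$$
and the $s_i$ are those of $\Theta_0\Theta_0^T$. After ordering both lists, Weyl's inequalities give $t_i\le(\sqrt{s_i}+\|R_1\|)^2+K\varrho$. The function $\varphi$ is increasing and $1$-Lipschitz, and $r\mapsto\varphi(r^2)$ is $\sqrt2$-Lipschitz. Thus
$$\|\widetilde W_0\|^2\le\sum_i\varphi(s_i)+N\sqrt{2a}+K\varrho.$$
Together with (21) and (24), this proves (9). □

## Appendix E: Proof of Theorem 4

For $n\ge1$, the estimates agree within each cluster. Express $W,\Theta,\Xi,u$ in the orthonormal basis of normalized cluster indicators. Then
$$W^+=W+h(\Theta-W)-hC(n)W+\Xi,$$
where the $C(n)$ are i.i.d., independent of the data, bounded by $K'$, and satisfy $C(n)u=0$.

The mean of $\mu\eta\rho_{kl}(n)$ is $h\lambda_k(\lambda_l/v_l)/\sum_i(\lambda_i/v_i)$ on inter-cluster links. With $\Lambda$ the diagonal matrix of the cluster values of $\lambda_k$, this gives
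$$\bar C=EC(n)=\Lambda-\frac{\Lambda uu^T\Lambda}{u^T\Lambda u}.$$
Let $O$ now be an orthonormal basis of $u^\perp$ in cluster space, and put $T_0=O^T\mathrm{diag}\{\tau_p\}O$. The $s_i$ consist of the eigenvalues of $T_0$ and zeros. Multiplication verifies that $O^T\bar CO=(O^T\Lambda^{-1}O)^{-1}$. This equals $(2T_0-I)^{-1}$ in case (i) and $I/a$ in case (ii).

Put $M=I+\bar C$. For small $\mu$, we have $EW(n)\to M^{-1}\Theta$. Since $C(n)u=0$,
$$\|(C(n)-\bar C)W\|^2\le K'\|O^TW\|^2\le K'(1+x).$$
By Lemma 1(a) and $h\le\mu$, the covariance $\Sigma=E(W-EW)(W-EW)^T$ satisfies
$$\Sigma^+\preceq(I-hM)\Sigma(I-hM)+h\big(2+K'\mu(1+Ex)\big)I.$$
Taking traces first shows that $\limsup Ex\le K'$ for small $\mu$. Iterating the inequality then gives $\limsup\mathrm{Tr}\,\Sigma\le\mathrm{Tr}\,M^{-1}+K'\mu$. Hence
$$N\overline\xi\le1+\sum_s\big(s(1-y)^2+y\big)+K'\mu,$$
where $s$ runs over the eigenvalues of $T_0$ and $y$ is the corresponding eigenvalue of $M^{-1}$.

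In case (i), $y=1-1/(2s)$ and the summand equals $\varphi(s)$. In case (ii), $y=a/(1+a)$ and the summand is at most $s+a=\varphi(s)+a$. □

## Appendix F: Proof of Proposition 1

The nodes share a normalized error $z$. Put $y=\|z\|^2$ and $g_k=hz+\zeta_k$. Then
$$y^+=\min_k\|z-g_k\|^2\le y-z^T(g_1+g_2)-|z^T(\zeta_1-\zeta_2)|+\|g_1\|^2+\|g_2\|^2.$$
With $\nu_1$ as in Appendix A, Jensen's inequality and the symmetry of $\vartheta_1$ give
$$E_n|z^T(\zeta_1-\zeta_2)|\ge E_n|z^T\nu_1|\ge\sqrt{\frac{2\mu^2\sigma_1^2}{\pi v_1}}\;E_n\frac{\|U_1^Tz\|}{\|U_1\|^2}\ge\frac1K\sqrt{\frac{hy}L}.$$
The last step uses $E[b/b']\ge(E\sqrt b)^2/Eb'$ for positive random variables $b,b'$.

Since $E_n\|g_k\|^2=h(2+\mu y)$, we obtain $E_ny^+\le y+4h-K^{-1}\sqrt{hy/L}$. The upper time average of $E\sqrt y$ is thus at most $K\sqrt\mu$.

Also $y^+\le\|z-g_1\|^2$, so the argument for (20), without the control term, gives $\limsup Ey^2\le K$. Hölder's inequality applied to $y=(\sqrt y)^{2/3}(y^2)^{1/3}$ completes the proof. □
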